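# A batched Newton method with superlinear residual convergence for log-exp-analytic equations without error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a locally Lipschitz equation $H(z)=0$ under the two hypotheses that Tong, Li and Qi use for global convergence: a level set of $\|H\|$ is bounded, and a smoothing function has nonsingular Jacobians on it. Their superlinear rate also requires nonsingular generalized Jacobians at the solution. We remove this requirement when $H$ is log-exp-analytic, that is, definable in $\mathbb R_{\rm an,exp}$ on bounded sets. Such equations may have nonisolated solutions and need not satisfy any Hölder error bound. For almost every choice of a direction vector, the iterates of our method converge to a solution and the residuals converge with Q-order greater than one. An iteration is a growing batch of mutually independent Newton steps. Residual $\delta$ is reached after $O(\log\log(1/\delta))$ iterations and $O(\log(1/\delta))$ Newton steps in total, with problem-dependent constants. If $H$ is definable in an arbitrary o-minimal structure, a variant needs $O(\delta^{-1/q})$ Newton steps for any prescribed integer $q\ge1$.

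*Keywords:* Semismooth equation; Smoothing function; Trust region method; Extrapolation; O-minimal structure

## 1. Introduction

Let $H:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. Write $\partial_BH(z)$ for the set of limits of Jacobians at points tending to $z$, and $\partial H(z)$ for its convex hull. The map $H$ is semismooth at $z$ if it is directionally differentiable there and $H(z+h)-H(z)-Vh=o(\|h\|)$ for $V\in\partial H(z+h)$ [17]. Complementarity problems and KKT systems lead to equations

$$H(z)=0 \tag{1.1}$$

with maps of this kind. A smoothing function for $H$ is a family of $C^1$ maps $H^\varepsilon$, $\varepsilon>0$, such that for some constant $\mu>0$

$$\|H^\varepsilon(z)-H(z)\|\le\mu\varepsilon\quad\text{for all } z. \tag{1.2}$$

Tong, Li and Qi [20], building on [5,15], apply trust region steps with a line search to $H^\varepsilon$. They prove that $H(z_k)\to0$ if a level set is bounded and $\nabla H^\varepsilon$ is nonsingular on it. They obtain a superlinear rate if, at an accumulation point $z^*$,

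$$\text{every matrix in }\partial H_1(z^*)\times\cdots\times\partial H_n(z^*)\text{ is nonsingular}. \tag{1.3}$$

Without (1.3), their analysis gives no rate.

Two lines of research deal with singular solutions. The first replaces nonsingularity by an error bound

$$\operatorname{dist}(z,H^{-1}(0))\le C\|H(z)\|^\alpha. \tag{1.4}$$

The case $\alpha=1$ is treated in [21] for smooth equations, and in [4,9] for nonsmooth equations under additional uniformity conditions. Lee and Wright [12] reach exponents $\alpha>1/2$ for a class of generalized equations. The second line follows a path to the solution and uses its Puiseux expansion. It includes the power series endgame [14], a superlinear endgame for isolated roots of corank one [11], and reparametrized central paths in semidefinite optimization [2,13].

Both tools can fail once the data involve exponentials or logarithms. Consider

$$H(x,y)=\big(xe^{-1/|x|},\ y-|x|\big),\qquad H^\varepsilon(x,y)=\big(xe^{-1/|x|}+\varepsilon\arctan x,\ y-\sqrt{x^2+\varepsilon^2}\big),$$

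where $xe^{-1/|x|}$ is taken to be $0$ at $x=0$. All level sets are bounded, and $\nabla H^\varepsilon$ is triangular with positive diagonal. Yet (1.3) fails at the unique solution, and (1.4) fails along $y=|x|$ for every $\alpha>0$. Moreover, the solution of $H(z)=tb$ with $b_1\neq0$ has no Puiseux expansion in $t$.

We obtain a superlinear rate for the residuals of all log-exp-analytic equations that satisfy the two global hypotheses of [20]. The class contains the locally Lipschitz maps built from analytic functions, $\exp$, $\log$, real powers, $\max$, $\min$ and projections onto semialgebraic convex sets. Its members are semismooth [3]. No condition is imposed at the solution, and the smoothing function need not be definable or Jacobian consistent.

The method uses trust region steps to reach the path $H(z)=tb$. It then alternates polynomial extrapolation of growing degree with Newton corrections. The path, the generic choice of $b$ and polynomial predictors are classical [1,6,19]. The analysis rests on two facts.

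1. In every o-minimal structure, a generic path is surrounded by a Newton basin whose width is a fixed power of $t$, however flat $H$ is.
2. In the log-exp-analytic case, the path is a bounded holomorphic function of $\log(1/t)$ in a sector, up to an error smaller than every power of $t$.

These facts take the place of the error bound and of the Puiseux expansion. The proof of the first uses variation estimates in the manner of [22]. The second is closely related to the continuation theory of Kaiser and Speissegger [10], and we prove the form we need directly.

Our iterations cost more than those of [20]: each consists of $O(\log(1/\|H(z_k)\|))$ Newton steps, which can run in parallel. Counted per Newton step, the proved rate is linear. We know of no earlier result that gives even a linear rate for this class without an error bound.

Section 2 presents the algorithm, Section 3 its global convergence, and Section 4 the rates. Norms are Euclidean, $\nabla$ denotes the gradient or Jacobian, $B(y,r)$ is an open ball, and arithmetic is exact.

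## 2. Algorithm

Fix $z_0$ with $r_0=\|H(z_0)\|>0$ and a vector $b$ with $0<\|b\|<1$. Put $\tau=\min\{1/8,r_0/3\}$. The Newton step for $H(z)=tb$ is

$$N_t(w)=w-V^{-1}(H(w)-tb),\qquad V\in\partial_BH(w).$$

The matrix $V$ is chosen arbitrarily, and the step is undefined if $V$ is singular.

The following procedure is a simplified form of the iteration in [20]. Its parameters are $\Delta>0$ and $\beta,\eta\in(0,1)$.

**Procedure R$(t,z)$.** Put $\varepsilon=t^5/(2\mu)$, $R=H^\varepsilon-tb$, $\theta=\frac12\|R\|^2$ and $w=z$. While $\|R(w)\|>t^5/2$, let $h$ solve

$$\min\{\|R(w)+\nabla R(w)h\|:\|h\|\le\Delta\},$$

and replace $w$ by $w+\beta^ih$, where $i\ge0$ is the least integer with

$$\theta(w+\beta^ih)\le\theta(w)+\eta\beta^i\nabla\theta(w)^Th.$$

Return $w$.

The algorithm runs in stages $\nu=1,2,\dots$. Each stage uses path parameters $t_j$ and batch sizes $d_j$ from one of two schedules, chosen once and for all:

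- **(G)** $t_j=2^{-j/m}$ and $d_j=\lfloor j/(3m)\rfloor$, where $m=2^{\nu+2}$.
- **(P)** $t_j=j^{-q}$ and $d_j=6q$, where $q\ge1$ is a fixed integer.

**Algorithm 2.1**

*Step 0.* Set $k=0$ and $\nu=0$.

*Step 1 (new stage).* Increase $\nu$ by one. Let $J$ be the least integer with $J\ge2d_J\ge2$ and $t_{J-d_J}\le2^{-\nu}\tau$. Put $\sigma_0=t_{J-d_J}$. Let $z_{k+1}$ be the output of R$(\sigma_0,z_k)$, and increase $k$ by one.

*Step 2 (start-up).* Choose a finite sequence $\sigma_0>\sigma_1>\dots>\sigma_M=t_J$ that contains every $t_j$ with $J-d_J<j\le J$ and satisfies $\sigma_l-\sigma_{l+1}\le\sigma_{l+1}^5$. Compute

$$w_0=N_{\sigma_0}(z_k),\qquad w_{l+1}=N_{\sigma_{l+1}}(w_l).$$

If a step is undefined, go to Step 1. Otherwise set $x_j=w_l$ whenever $t_j=\sigma_l$.

*Step 3 (prediction and correction).* Put $d=d_J$. Let $p$ be the $\mathbb R^n$-valued polynomial of degree less than $d$ with $p(j)=x_j$ for $J-d<j\le J$. Compute

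$$x_j=N_{t_j}(p(j)),\qquad J<j\le J+d.$$

*Step 4 (test).* Go to Step 1 unless all these points are defined and satisfy

$$\|H(x_j)-t_jb\|\le t_j^2,\qquad\|x_j-x_{j-1}\|\le1/j. \tag{2.1}$$

Otherwise set $z_{k+1}=x_{J+d}$, increase $k$ by one and $J$ by $d$, and go to Step 3.

The $d$ Newton steps in Step 3 do not depend on one another. We omit a stopping rule and study the infinite run.

**Lemma 2.1.** *(i) If $\nabla\theta(w)\ne0$ in Procedure R, then*

$$\nabla\theta(w)^Th\le-\tfrac12\|\nabla\theta(w)\|\min\{\Delta,\ \|\nabla\theta(w)\|/\|\nabla R(w)\|^2\}.$$

*(ii) The points interpolated in Step 3 have been computed earlier in the same stage.*

**Proof.** (i) The step $h$ minimizes $\nabla\theta(w)^Th+\frac12\|\nabla R(w)h\|^2$ over the trust region. Compare it with the best feasible multiple of $-\nabla\theta(w)$, and discard the nonnegative quadratic term.

(ii) It suffices to show $d_{J+d}\le2d$ for $d=d_J\ge1$. This is clear for (P). For (G), it follows from $(J+d)/(3m)<d+1+d/24\le2d+1$. □

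## 3. Global convergence

The following hypotheses are those of [20], with a level set no larger than the one used there.

**Assumption 1.** The set $L_0=\{z:\|H(z)\|\le2r_0\}$ is bounded.

**Assumption 2.** The matrix $\nabla H^\varepsilon(z)$ is nonsingular for all $\varepsil>0$ and $z\in L_0$.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. If $0<t\le\tau$ and $\|H(z)\|\le r_0$, then R$(t,z)$ terminates, and its output satisfies $\|H(w)-tb\|\le t^5$.*

**Proof.** Since $\|R\|$ does not increase, (1.2) gives $\|H(w)\|\le r_0+2t+t^5\le2r_0$ throughout. So $w$ stays in the compact set $L_0$. By Assumption 2, $\nabla\theta=\nabla R^TR$ is bounded away from zero as long as $\|R\|>t^5/2$. By Lemma 2.1, $\nabla\theta(w)^Th$ then stays below a negative constant.

The gradient $\nabla\theta$ is uniformly continuous on the closed $\Delta$-neighborhood of $L_0$, so the steplengths are bounded away from zero. Each pass therefore reduces $\theta\ge0$ by a fixed amount, and the loop ends. The final inequality follows from (1.2). □

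**Theorem 3.1.** *Under Assumptions 1 and 2, Algorithm 2.1 is well defined for every admissible $b$ and either schedule. Its iterates lie in $L_0$, and $H(z_k)\to0$.*

**Proof.** By Lemma 3.1 and (2.1), an iterate produced in stage $\nu$ with path parameter $t$ has residual at most $2t\le2^{1-\nu}\tau\le r_0$. Hence Lemma 3.1 applies to every call of Procedure R. If there are infinitely many stages, this bound gives $H(z_k)\to0$. Otherwise $J\to\infty$ in the last stage, and the residual is at most $2t_J\to0$. □

## 4. Superlinear convergence

Assumptions 1 and 2 remain in force. All o-minimal structures considered expand the real field. The structure $\mathbb R_{\rm an,exp}$ is generated by $\exp$ and the restrictions of analytic functions to compact cubes, and it is o-minimal [7]. In place of (1.3) we use one of the following.

**Assumption D.** The restriction of $H$ to each ball is definable in $\mathbb R_{\rm an,exp}$.

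**Assumption D′.** The restriction of $H$ to each ball is definable in some fixed o-minimal structure.

Assumption D implies D′. We use these standard facts [8]:

- The domain of a definable map splits into finitely many cells on which the map is $C^2$. The cells that are not open have measure zero.
- The fibers of a definable map from a subset of $\mathbb R^n$ to $\mathbb R^n$ are finite outside a set of dimension less than $n$.
- The sets in a definable family have a bounded number of connected components.
- A definable function on a half-line is eventually monotone and, for each $d$, eventually $C^d$. Its derivatives are definable.

By the last fact, the limit required in l'Hôpital's rule always exists in $[-\infty,\infty]$. If $f$ is bounded and definable, then $uf'(u)$ has a limit, which must be zero. Repeating this argument gives

$$u^df^{(d)}(u)\to0\quad(u\to\infty)\qquad\text{for each fixed }d\ge1. \tag{4.1}$$

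We first describe the inverse of $H$ near a generic ray.

**Lemma 4.1.** *Let Assumption D′ hold. For almost every $b\in B(0,1)$ there are $c,\bar t>0$ with the following property. Put $B_t=B(tb,ct)$ and $K=\bigcup_{0<t<\bar t}B_t$. There are definable $C^2$ maps $g_1,\dots,g_s:K\to L_0$ such that, for $y\in K$, the fiber $H^{-1}(y)$ consists of the distinct points $g_1(y),\dots,g_s(y)$. Moreover,*

$$\|\nabla g_i(y)\|\le t^{-3/2},\qquad\|\nabla^2g_i(y)\|\le t^{-3}\qquad(y\in B_t,\ 0<t<\bar t). \tag{4.2}$$

**Proof.** The fibers over $Y=B(0,2r_0)$ lie in $L_0$, and the finite ones have bounded cardinality. Let $g_i(y)$ be the $i$th point of a finite fiber in lexicographic order. Split $Y$ into finitely many cells so that, on each open cell, the fibers have constant finite cardinality and the $g_i$ are $C^2$. Let $\Sigma$ be the union of the other cells.

Put $Q=[-2,2]^n$. For small $t$, let $A=t^{-1/3}$, and let $\varphi$ range over the components of the maps $a\mapsto g_i(ta)$. These functions are uniformly bounded. Let $S_t$ consist of the points $a\in Q$ for which one of the following holds:

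- $ta\in\Sigma$;
- some first partial derivative of some $\varphi$ exceeds $A$ in modulus at $a$;
- some second partial derivative of some $\varphi$ exceeds $A^2$ in modulus at $a$.

We claim that $\operatorname{vol}S_t=O(1/A)$. On a line parallel to the $l$th axis, the set where $|\partial_l\varphi|>A$ consists of a bounded number of intervals. Each has length $O(1/A)$, because $\varphi$ is bounded. Likewise, the set where $|\partial_j\varphi|\le A$ and $|\partial_l\partial_j\varphi|>A^2$ consists of a bounded number of intervals, each of length at most $2/A$. Fubini's theorem proves the claim.

Let $0<\rho\le1$. Thickening $S_t$ by $\rho$ in one coordinate direction increases its volume by $O(\rho)$, again because lines meet it in a bounded number of intervals. The thickened sets form a definable family, so we can repeat this in each direction. We obtain

$$\operatorname{vol}\big(S_t+[-\rho,\rho]^n\big)\le C(t^{1/3}+\rho),$$

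with $C$ independent of $t$ and $\rho$.

For each $b$, the function $\min\{1,\operatorname{dist}(b,S_t)\}$ has a limit as $t\downarrow0$. Let $Z$ be the set where this limit is zero. A point of $Z$ lies in $S_t+[-\rho,\rho]^n$ for all small $t$. Fatou's lemma gives $\operatorname{vol}Z\le C\rho$ for every $\rho$, so $Z$ is null.

If $b\in B(0,1)\setminus Z$, some ball $B(b,c)\subset Q$ misses $S_t$ for all small $t$. For small $\bar t$, the connected set $K$ then misses $\Sigma$ and lies in one open cell. On $B_t$, the first and second derivatives of $g_i$ are $O(t^{-4/3})$ and $O(t^{-8/3})$. Decreasing $\bar t$ gives (4.2). □

From now on, $b\neq0$ is as in Lemma 4.1. Put $\zeta_i(t)=g_i(tb)$ and $\Omega_i=g_i(K)$. Let $L\ge2$ be a Lipschitz constant of $H$ on a ball containing the unit neighborhood of $L_0$.

**Lemma 4.2.** *Under Assumption D′, the following hold for all small $t$.*

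*(i) If $w\in\Omega_i$ and $H(w)\in B_t$, then $N_t(w)$ is defined and*

$$\|N_t(w)-\zeta_i(t)\|\le\tfrac12t^{-3}\|H(w)-tb\|^2.$$

*(ii) If $\|w-\zeta_i(t)\|\le t^2$, then $w\in\Omega_i$ and $H(w)\in B_t$.*

**Proof.** Since $H\circ g_i$ is the identity, $\|y-y'\|\le L\|g_i(y)-g_i(y')\|$. Thus $\nabla g_i$ is nonsingular, $\Omega_i$ is open, and $H$ is $C^2$ on $\Omega_i$. With $y=H(w)$,

$$N_t(w)=g_i(y)+\nabla g_i(y)(tb-y).$$

Taylor's formula on $B_t$ and (4.2) give (i).

If $Lt^2<ct$, then $H$ maps the segment from $\zeta_i(t)$ to $w$ into $B_t$. The segment is therefore covered by the disjoint open sets $\Omega_1,\dots,\Omega_s$. Being connected, it lies in $\Omega_i$. This proves (ii). □

The next lemma controls derivatives of growing order, which (4.1) cannot do. A *sector* is a set $\{\xi\in\mathbb C:|\xi|>R_0,\ |\arg\xi|<\vartheta\}$ with $0<\vartheta<\pi/2$. A function of a real variable $u$ is *negligible* if it is $O(e^{-au})$ as $u\to\infty$ for every $a>0$.

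**Lemma 4.3.** *Let $f$ be a bounded function on a half-line $(u_0,\infty)$, definable in $\mathbb R_{\rm an,exp}$. There is a bounded holomorphic function $\Phi$ on a sector such that $f-\Phi$ is negligible on the real axis.*

**Proof.** Let $\mathcal H$ be the ordered field of germs at $+\infty$ of definable functions. Every definable function is given piecewise by terms in the restricted analytic functions, the ring operations, $\exp$ and $\log$ [7, Corollary 4.7]. Hence $\mathcal H$ is generated from $u$ and the constants by sums, products, exponentials, logarithms of positive germs, and substitution of germs tending to zero into convergent power series.

*Part 1: a normal form.* Call a real subspace $E\subset\mathcal H$ a *scale* if each of its nonzero elements tends to $\pm\infty$. Let $\mathcal C(E)$ be the set of germs

$$e^{\ell_0}P(e^{-\ell_1},\dots,e^{-\ell_r}), \tag{4.3}$$

where $\ell_0,\dots,\ell_r\in E$, $\ell_1,\dots,\ell_r>0$, and $P$ is a convergent real power series. This set is an $\mathbb R$-algebra: to add two elements, factor out the larger prefactor.

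We show that every nonzero element can be written with $P(0)\ne0$. Group the multi-indices $\alpha\in\mathbb N^r$ by the germ $\alpha\cdot\ell=\sum_{i\ge1}\alpha_i\ell_i$. Each group is an antichain in the coordinatewise order, so it is finite by Dickson's lemma. Move all coefficients of a group to one member of largest total degree. This preserves absolute convergence on small polydiscs and does not change the germ. We may thus assume that $\alpha\mapsto\alpha\cdot\ell$ is injective on the support of $P$.

By Dickson's lemma again, the support has finitely many minimal elements $\alpha^1,\dots,\alpha^a$. So

$$P=\sum_{i=1}^aX^{\alpha^i}U_i,$$

with $U_i$ convergent and $U_i(0)\ne0$. Order the terms so that $\alpha^1\cdot\ell$ is smallest. Factor out $e^{-\alpha^1\cdot\ell}$, and treat the germs $e^{-(\alpha^i-\alpha^1)\cdot\ell}$, $i\ge2$, as new arguments. The resulting series has constant term $U_1(0)\ne0$.

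In particular, a bounded element of $\mathcal C(E)$ can be written as (4.3) with $\ell_0=0$, and $P(0)$ is then its limit. It follows that $\mathcal C(E)$ is closed under substitution of germs tending to zero into convergent series.

*Part 2: construction of a scale.* Let $E_0$ be spanned by $\log u,\log\log u,\dots$. It is a scale, $u\in\mathcal C(E_0)$, and $E_0\subset\mathcal C(E_0)$.

Suppose that $E$ is a scale with $E\subset\mathcal C(E)$, and let $g\in\mathcal C(E)$. If $g>0$, the normal form gives $\log g=\ell_0+\log P\in\mathcal C(E)$. If $g-\ell$ is bounded for some $\ell\in E$, then $e^g=e^\ell e^{g-\ell}\in\mathcal C(E)$. If there is no such $\ell$, then $E'=E+\mathbb Rg$ is a scale, and

$$E'\subset\mathcal C(E)\subset\mathcal C(E'),\qquad e^g\in\mathcal C(E').$$

Following the operations that generate $f$, we obtain scales $E_0\subset\dots\subset E_N$ with

$$E_{i+1}\subset\mathcal C(E_i),\qquad f\in\mathcal C(E_N).$$

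*Part 3: continuation.* We prove the following by induction on $i$.

> $(*)$ If $\ell\in E_i$ and $0<\ell=O(u)$, there is a holomorphic function $\lambda$ on a sector such that $\lambda-\ell$ is negligible on the real axis and $|\lambda'(\xi)|\le C\ell'(|\xi|)$.

First note a consequence of $(*)$. Write $u=|\xi|$. Integration along a circular arc gives

$$|\lambda(\xi)-\ell(u)|\le C|\arg\xi|\,u\ell'(u)+o(1). \tag{4.4}$$

Since $\log\ell=O(\log u)$, l'Hôpital's rule gives $u\ell'=O(\ell)$. On a smaller sector, therefore,

$$|e^{-\lambda(\xi)}|\le e^{-\ell(u)/2}. \tag{4.5}$$

For $i=0$, the principal branches of the iterated logarithms give $(*)$. Now let $\ell\in E_{i+1}$ with $0<\ell=O(u)$. Write $\ell$ as (4.3) over $E_i$ with $P(0)>0$. Then $0<\ell_0=O(\log u)$. For $j\ge1$, either $\ell_j=O(u)$ or $e^{-\ell_j}$ is negligible.

Apply $(*)$ to $\ell_0$ and to each $\ell_j$ of the first kind, obtaining functions $\lambda_j$. For $j\ge1$, set $\pi_j=e^{-\lambda_j}$ for indices of the first kind and $\pi_j=0$ for the others. By (4.5), the $\pi_j$ tend to zero uniformly on a common sector. Hence

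$$\lambda=e^{\lambda_0}P(\pi_1,\dots,\pi_r)$$

is holomorphic on a sector. As $e^{\ell_0}=O(u)$, the difference $\lambda-\ell$ is negligible on the real axis.

L'Hôpital's rule gives $u\ell_0'=O(1)$, so $|e^{\lambda_0(\xi)}|=O(e^{\ell_0(u)})$ by (4.4). Differentiating $\lambda$ and using (4.5), we find

$$|\lambda'(\xi)|\le Ce^{\ell_0(u)}\Big(\ell_0'(u)+\sum_{j\ge1}e^{-\ell_j(u)/2}\ell_j'(u)\Big).$$

Each term of the sum is integrable at infinity, whereas $\ell_0'$ is not. Its ratio to $\ell_0'$ has a limit, which must therefore be zero. Finally, $\ell\sim P(0)e^{\ell_0}$ implies $\ell'\sim P(0)e^{\ell_0}\ell_0'$ by l'Hôpital's rule. This proves $(*)$.

To finish, write $f=P(e^{-\ell_1},\dots,e^{-\ell_r})$ over $E_N$. Define $\pi_j$ as above and take $\Phi=P(\pi_1,\dots,\pi_r)$. □

We can now estimate the predictor. Fix a branch $i$ and put $x(j)=\zeta_i(t_j)$, allowing real $j$.

**Lemma 4.4.** *Use schedule (G) under Assumption D, or schedule (P) under Assumption D′. For all sufficiently large $\nu$, the following holds at every execution of Step 3. If*

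$$\|x_j-x(j)\|\le L^2t_j^7 \tag{4.6}$$

*for $J-d<j\le J$, then $\|p(j)-x(j)\|\le t_j^5$ for $J<j\le J+d$.*

**Proof.** Put $t=t_J\le2^{-\nu}\tau$. All constants below are independent of $\nu$ and $J$.

Let $D$ be the backward difference operator. For $1\le a\le d$,

$$p(J+a)=\sum_{l=0}^{d-1}\binom{a+l-1}{l}D^lx_J.$$

An error in the data is therefore amplified by a factor of at most

$$2^{d-1}\binom{2d-1}{d-1}\le8^d. \tag{4.7}$$

If the data are the exact values of a $C^d$ function $\psi$, the interpolation error at $J+a$ is at most

$$\frac{(2d)^d}{d!}\max_{[J-d,J+d]}\|\psi^{(d)}\|. \tag{4.8}$$

*Schedule (P).* Here $d=6q$ is fixed, $J\to\infty$ as $\nu\to\infty$, and $t_j/t\to1$ for $|j-J|\le d$. The function $x(\cdot)$ is bounded, definable and independent of $\nu$. By (4.1), (4.7) and (4.8),

$$\|p(j)-x(j)\|=O(J^{-6q})+O(t^7)=O(t^6).$$

This is at most $t_j^5$ for large $\nu$.

*Schedule (G).* Put $\gamma=1/(3m)\le1/24$. Since $d=\lfloor\gamma J\rfloor$,

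$$t\le8^{-d}\le8t,\qquad t^{1+\gamma}\le t_j\le t^{1-\gamma}\quad(|j-J|\le d). \tag{4.9}$$

Apply Lemma 4.3 to the components of $X(u)=\zeta_i(2^{-u})$, which does not depend on $\nu$. Let $\Phi$ be the resulting map and put $\psi(j)=\Phi(j/m)$. Then $x(j)-\psi(j)=O(t_j^7)$.

For some $c_0>0$, the sector contains the disc $|\xi-u|\le c_0u$ for all large $u$. Cauchy's estimate gives $\|\psi^{(d)}(j)\|\le C\,d!\,(c_0j)^{-d}$. Since $J-d\ge J/2$, the quantity (4.8) is at most $C(4\gamma/c_0)^d$. For large $\nu$ we have $4\gamma/c_0\le8^{-6}$, so this is $O(t^6)$ by (4.9).

The data $x_j$ differ from $\psi(j)$ by $O(t^{7(1-\gamma)})$. Using (4.7) and (4.9), we conclude that

$$\|p(j)-x(j)\|=O(t^{6-7\gamma}).$$

Because $6-7\gamma-5(1+\gamma)=1-12\gamma\ge1/2$, this is at most $t^{5(1+\gamma)}\le t_j^5$ for large $\nu$. □

**Lemma 4.5.** *Under the hypotheses of Lemma 4.4, there are only finitely many stages, and $\{z_k\}$ converges to a solution of (1.1).*

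**Proof.** We show that a stage with sufficiently large $\nu$ never ends. The output of Step 1 satisfies $\|H(z_k)-\sigma_0b\|\le\sigma_0^5$, so it lies in some $\Omega_i$. We claim that in Step 2

$$\|w_l-\zeta_i(\sigma_l)\|\le L^2\sigma_l^7.$$

For $l=0$ this follows from Lemma 4.2(i). Suppose it holds for $l$. Then $w_l\in\Omega_i$ by Lemma 4.2(ii). Since $\sigma_l\le2\sigma_{l+1}$,

$$\|H(w_l)-\sigma_{l+1}b\|\le L^3\sigma_l^7+\sigma_{l+1}^5\le2\sigma_{l+1}^5.$$

By Lemma 4.2(i), the next error is at most $2\sigma_{l+1}^7$, which proves the claim. So Step 2 succeeds and its output satisfies (4.6).

Suppose the points interpolated in Step 3 satisfy (4.6). By Lemmas 4.4 and 4.2, each new point is defined and has error at most $\frac12t_j^{-3}(Lt_j^5)^2$. It therefore satisfies (4.6) too. In particular, $\|H(x_j)-t_jb\|\le L^3t_j^7\le t_j^2$, which is the first test in (2.1).

For the second test,

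$$j\|x_j-x_{j-1}\|\le j\|x(j)-x(j-1)\|+2L^2jt_{j-1}^7.$$

Both terms tend to zero as $\nu\to\infty$, uniformly over the indices $j$ of the stage. For (P), this follows from (4.1) and $t_j=j^{-q}$. For (G), use $jx'(j)=uX'(u)\to0$ with $u=j/m$, together with

$$j=m\log_2(1/t_j),\qquad m\le1/t_j,\qquad t_{j-1}\le2t_j.$$

Thus (2.1) always holds, and the stage never ends.

Now consider the last stage, whose number need not be large. By (2.1), for large $j$ we have $H(x_j)\in B_{t_j}$, so $x_j=g_{i(j)}(H(x_j))$ for some $i(j)$. By (4.2),

$$\|x_j-\zeta_{i(j)}(t_j)\|\le t_j^{1/2}.$$

Each $\zeta_i$ is bounded and definable, so it has a limit at $0$. The bounded sequence $\{x_j\}$ therefore has finitely many accumulation points. Its increments tend to zero by (2.1), so it converges. The tail of $\{z_k\}$ is a subsequence of it, and the limit solves (1.1) by Theorem 3.1. □

In the following theorems, *work* means the total number of evaluations of $H$, $H^\varepsilon$ and their (generalized) Jacobians, plus the number of linear systems and trust region subproblems solved.

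**Theorem 4.1.** *Let $H$ be locally Lipschitz and let Assumptions 1, 2 and D hold. For almost every $b\in B(0,1)$, Algorithm 2.1 with schedule (G) has the following properties.*

*(i) The whole sequence $\{z_k\}$ converges to a solution of (1.1).*

*(ii) There are $\gamma,C>0$ such that, for all large $k$,*

$$\|H(z_{k+1})\|\le C\|H(z_k)\|^{1+\gamma}.$$

*(iii) As $\delta\downarrow0$, an iterate with $\|H(z_k)\|\le\delta$ is found after $O(\log\log(1/\delta))$ iterations and $O(\log(1/\delta))$ work.*

*The constants may depend on the problem and on the choices made in the algorithm, including $b$.*

**Proof.** Part (i) is Lemma 4.5. Let $m$ be the parameter of the last stage and put $\gamma=1/(3m)$. For large $k$ we have $z_k=x_J$, and (2.1) gives

$$\tfrac12\|b\|t_J\le\|H(z_k)\|\le2t_J. \tag{4.10}$$

Since $d>\gamma J-1$, we have $t_{J+d}=2^{-d/m}t_J\le2t_J^{1+\gamma}$. This proves (ii) and the iteration bound.

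The work done before Step 3 is first reached in the last stage is finite and independent of $\delta$. After that, each index $j$ costs two values of $H$, one generalized Jacobian and one linear system. By (4.10), it suffices to reach $J\ge m\log_2(2/\delta)$. An iteration less than doubles $J$, so the total work is $O(\log(1/\delta))$. □

**Theorem 4.2.** *Let $H$ be locally Lipschitz and let Assumptions 1, 2 and D′ hold. For almost every $b\in B(0,1)$ and every integer $q\ge1$, the iterates of Algorithm 2.1 with schedule (P) converge to a solution of (1.1). Moreover, $\|H(z_k)\|=O(k^{-q})$, and residual $\delta$ is reached with $O(\delta^{-1/q})$ work. The constants may depend also on $q$.*

**Proof.** Lemma 4.5 gives convergence and a last stage. There each iteration increases $J$ by $6q$ at bounded cost, and $\|H(z_k)\|\le2J^{-q}$. □

We close with remarks on the hypotheses and the scope of these results.

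**The regular case.** For semismooth $H$ that is not definable, one extra Newton step per iteration recovers the conclusion of [20] under (1.3). Put $v_0=z_0$. Set $v_{k+1}=N_0(v_k)$ if this point is defined and at least halves the residual, and $v_{k+1}=z_{k+1}$ otherwise. Then

$$\|H(v_{k+1})\|\le\max\{\tfrac12\|H(v_k)\|,\ \|H(z_{k+1})\|\},$$

so $H(v_k)\to0$ by Theorem 3.1. Suppose an accumulation point $z^*$ of $\{v_k\}$ satisfies (1.3). The local theory of [16] gives $\|N_0(v)-z^*\|=o(\|v-z^*\|)$ and $\|H(N_0(v))\|=o(\|H(v)\|)$ as $v\to z^*$. Hence all late Newton steps are accepted, and $v_k\to z^*$ Q-superlinearly.

**The role of Assumption D.** For deterministic methods, the bounds in Theorem 4.1(iii) cannot follow from Assumptions 1 and 2 and semismoothness alone. This is shown by a bisection adversary of a classical kind; compare [18].

**Proposition 4.1.** *Consider a deterministic method that, in each round, evaluates $H$ and $H'$ at finitely many points of $\mathbb R$. There is a nondecreasing $C^2$ function $H$ that satisfies Assumptions 1 and 2 with $H^\varepsilon=H+\varepsilon\arctan$ and has the following property. If the first $k$ rounds use $N$ points, then $|H|\ge(3N+3)^{-3k}$ at all of them.*

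**Proof.** Put $I_0=[0,1]$, $H(z)=z^3-1$ for $z\le0$, and $H(z)=1+(z-1)^3$ for $z\ge1$. Suppose $H$ has been defined outside the interior of an interval $I_k$ of length $l_k$, with values $-l_k^3$ and $l_k^3$ at its ends.

If the next round uses $n_k$ points, divide the middle third of $I_k$ into $n_k+1$ equal intervals. Let $I_{k+1}$ be one whose interior contains none of these points. On the two gaps between $I_{k+1}$ and the ends of $I_k$, join the prescribed values by rescaled copies of a fixed increasing $C^\infty$ function that is flat at both ends. This determines the answers for the round.

The gaps have length at least $l_k/3$, so $H'=O(l_k^2)$ and $H''=O(l_k)$ on them. Setting $H=0$ at the common point of the intervals gives a nondecreasing $C^2$ function with bounded level sets. Clearly $(H^\varepsilon)'>0$. Every point of the first $k$ rounds lies outside the interior of $I_k$, and $l_k\ge(3N+3)^{-k}$. □

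With $O(\log(1/\delta))$ evaluations, such a method therefore needs at least a constant multiple of $\log(1/\delta)/\log\log(1/\delta)$ rounds.

**The role of Assumption 2.** It is used only in Lemma 3.1. Suppose instead that $H$ has nonzero Brouwer degree at $0$ on $\{z:\|H(z)\|<2r_0\}$. Then $H(z)=tb$ is solvable for $0<t\le\tau$. Theorems 3.1, 4.1 and 4.2 remain true if Procedure R is replaced by any terminating search for a point with $\|H(w)-tb\|\le t^5$, for instance on successively larger and finer grids.

**Complementarity problems.** Let $H(z)=\min\{z,F(z)\}$, where $F$ is $C^1$ and every $\nabla F(z)$ is a $P_0$-matrix. Take, componentwise,

$$H^\varepsilon=\tfrac12\Big(z+F-\sqrt{(z-F)^2+4\varepsilon^2}\Big).$$

Its Jacobian is $\Lambda+(I-\Lambda)\nabla F$, where $\Lambda$ is diagonal with entries in $(0,1)$, and so it is nonsingular. Theorem 4.1 therefore applies whenever $F$ is log-exp-analytic and $L_0$ is bounded. Monotonicity, strict complementarity and local uniqueness are not required.

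**Limitations.** The rates concern the residual, and the distance to the solution can decrease more slowly when $H$ is flat. They are asymptotic: the number of stages and the start-up cost are finite, but we give no useful bound on either. The extrapolation requires increasing precision, and we make no claim about performance in fixed precision. We have not determined whether $o(\log(1/\delta))$ work is attainable for all log-exp-analytic equations.
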